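\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ub}{\bar{\mathcal{U}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Slow Controllability and Sharp Peak Bounds for Incentive Designs with Unknown Learning Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A policy maker offers incentives to a large population whose strategy profile drives an exogenous system (ES), without knowing how the agents learn. We prove that a single payoff mechanism can stabilize a given equilibrium within a given open constraint set, for all pairwise comparison rules, if and only if the ES is asymptotically controllable in that set by arbitrarily slow changes of the profile. If the constraints keep the share of every strategy bounded away from zero, the same holds for all positively correlated, Nash stationary rules that do not depend on the ES state. The mechanism is switched, uses exact state measurements, and can stabilize equilibria that are unstable while the population is at rest. For ESs with a Lyapunov function of the kind assumed by Cert\'orio, Martins, La and Arcak, we also give an explicit continuous mechanism. It stabilizes the target globally for every positively correlated, Nash stationary rule, without their $\delta$-passivity and gradient assumptions. For these ESs and rules we determine the infimum of the transient peaks that can be guaranteed from a given initial state, and show that the explicit mechanism approaches it.
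\end{abstract}

\section{Introduction}

The transmission rate of a disease, or the carrying capacity of a managed habitat, is set by the choices of many individuals. A policy maker cannot assign these choices. It can only reward some of them and let the agents adapt. The population then acts as an actuator for an \emph{exogenous system} (ES), and the dynamics of this actuator, the agents' learning rule, is usually unknown.

Cert\'orio, Martins, La and Arcak \cite[Theorem~1]{CMLA} showed that stabilization is nevertheless possible under two sets of assumptions. First, for every constant population state the ES has a globally attractive equilibrium. This is certified by a Lyapunov function whose gradient with respect to the population state vanishes at the equilibria. Second, the learning rule is Nash stationary, positively correlated and $\delta$-passive. They also bound transients by the sublevel sets of a closed-loop Lyapunov function.

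These are sufficient conditions and upper bounds. We ask which ESs can be stabilized at all when the rule is unknown, and how small a transient peak can be guaranteed.

\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, replaces the Lyapunov assumptions on the ES by a necessary and sufficient condition. The condition, \emph{slow controllability}, involves no learning rule and allows open state constraints. When it holds, one switched mechanism with arbitrarily small payoffs works for every rule that we call \emph{steerable}. When it fails, some Smith rule defeats even a policy maker who knows the rule and has unlimited funds. All pairwise comparison rules are steerable. If the constraints bound all strategy shares away from zero, so are the replicator rule and all positively correlated, Nash stationary rules that do not depend on the ES state. As an application, we globally stabilize an unstable equilibrium of the Rosenzweig--MacArthur predator-prey model, to which \cite{CMLA} does not apply.

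Theorem~\ref{thm:explicit} returns to the Lyapunov setting, on the whole simplex. With a different explicit mechanism, it obtains the conclusion of \cite[Theorem~1]{CMLA} after removing both $\delta$-passivity and the gradient condition. It also lets the rule depend on the ES state, an extension proposed in \cite{CMLA}.

In the same setting, Theorem~\ref{thm:peak} gives the exact minimax peak of any continuous function of the state, and shows that the explicit mechanism can be tuned to approach it. In the epidemic example of \cite{CMLA}, the minimax peak of infections is about $5.13\%$. The design there certifies $10\%$, and its bound exceeds $7.7\%$ for every choice of gains.

\section{Related Works}

Sandholm \cite{San01} proved that positive correlation makes the potential of a game a Lyapunov function. Fox and Shamma \cite{FS} introduced $\delta$-passivity to treat dynamic payoffs. It was used to design epidemic interventions in \cite{MCL,PCML}, and \cite{CMLA} carried that design over to general ESs.

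Since then, Martins, Cert\'orio and Hankins \cite{MCH} have shown that counterclockwise dissipative payoff mechanisms lead every positively correlated, Nash stationary rule to Nash equilibria. Jeng and Martins \cite{JM} added rule-independent Lyapunov functions for such mechanisms on compact state spaces. The idea of avoiding $\delta$-passivity through gradient payoffs, which we use in Theorem~\ref{thm:explicit}, belongs to \cite{San01,MCH,JM}. Constraints on the population state are enforced through proxies in \cite{CMA}. Steering of the learners themselves is studied in \cite{Huang} under model uncertainty, and in \cite{ZDD} as a controllability problem for a known rule. To our knowledge, these works neither characterize the ESs that can be stabilized nor determine the optimal transient bound.

Our proofs adapt several tools from control theory. Following a planned trajectory by extremal aiming is due to Krasovskii and Subbotin \cite{KS}, and related aiming arguments turn asymptotic controllability into feedback for known systems \cite{CLSS}. Short test inputs are used to control unknown dynamics in \cite{OIT}. Enlarging a guess after each failure is standard in universal adaptive control \cite{Mar}. Corollary~\ref{cor:branch} uses quasi-static deformation, as in \cite{CT}. The state of our explicit mechanism is a reference governor in the sense of \cite{GN}. Lemma~\ref{lem:U} contains an envelope argument \cite{Dan}, and Lemma~\ref{lem:slow} is a slow-variation estimate of classical type \cite{Hop}.

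\section{Population Games and Learning Rules}

There are $n\ge2$ strategies, and the population state $x$ lies in the simplex $\X:=\{x\in[0,1]^n\mid \mathbf 1^\top x=1\}$. We write $|\cdot|$ for the Euclidean norm, $[s]_+:=\max\{s,0\}$ and $\mathbb T:=\{v\in\R^n\mid\mathbf 1^\top v=0\}$. The ES state $y\in\Y\subset\R^m$ obeys
\begin{equation}\label{eq:ES}
\dot y=f(y;x),
\end{equation}
where $f$ is locally Lipschitz on a neighborhood of $\Z:=\Y\times\X$. We assume that, for every continuous $x(\cdot)$ with values in $\X$, solutions starting in $\Y$ remain there while they exist. The joint state is $z=(y,x)$. A solution of \eqref{eq:ES} with constant $x$ is called \emph{frozen}.

Rewards $r$ and intrinsic costs $c$ give the payoff vector $p=r-c$. A \emph{learning rule} is a Lipschitz map $\tau:\R^m\times\X\times\R^n\to[0,\bar\tau]^{n\times n}$, where the finite bound $\bar\tau$ depends on the rule. It determines the evolutionary dynamics
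\begin{equation}\label{eq:EDM}
\dot x=V(z,p),\qquad V_i(z,p):=\sum_{j=1}^n\big(x_j\tau_{ji}(z,p)-x_i\tau_{ij}(z,p)\big).
\end{equation}
The map $V$ is bounded and Lipschitz, and $\X$ is forward invariant. We call a rule \emph{standard} if it does not depend on $y$, as is the case in \cite{CMLA}.

A \emph{payoff mechanism} selects $p(t)$ from the history of $z$ on $[0,t]$. It may use $f$ but not $\tau$. The mechanisms of \cite{CMLA} have the form
\begin{equation}\label{eq:GH}
\dot q=G(y,x,q),\qquad r=H(y,x,q).
\end{equation}
For $x\in\X$ and $e\in\R^n$, define
\[
g(x,e):=\max_i e_i-e^\top x=\max_{u\in\X}e^\top(u-x).
\]
The set of best responses to $p$ is $\mathscr M(p):=\{x\in\X\mid g(x,p)=0\}$.

\begin{definition}
A rule is \emph{positively correlated} (PC) if $V(z,p)\ne0$ implies $p^\top V(z,p)>0$. It is \emph{Nash stationary} (NS) if $V(z,p)=0$ exactly when $x\in\mathscr M(p)$. A rule with both properties is \emph{well-behaved}.
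\end{definition}

\begin{example}
A \emph{pairwise comparison} rule \cite{San10} is a standard rule with $\tau_{ij}(x,p)>0$ exactly when $p_j>p_i$. The saturated \emph{Smith rules}
\[
\tau^a_{ij}(p):=a\min\{[p_j-p_i]_+,1\},\qquad a>0,
\]
are of this type. They are well-behaved and $\delta$-passive, so they satisfy the assumptions of \cite{CMLA}.
\end{example}

\begin{definition}
A rule is \emph{steerable} on $\Omega\subset\Z$ if for every $\theta>0$ there is $\mu(\theta)>0$ such that
\begin{equation}\label{eq:steer}
\max_{|p|\le\theta}e^\top V(z,p)\ge\mu(\theta)\,g(x,e),\qquad z\in\Omega,\ e\in\R^n .
\end{equation}
\end{definition}

Letting $\theta\to0$ in \eqref{eq:steer} gives $e^\top V(z,0)\ge0$ for all $e$, so $V(z,0)=0$ on $\Omega$. We say that $\Omega$ \emph{has a floor} if $\min_i x_i$ is bounded away from zero on $\Omega$.

\begin{lemma}\label{lem:rules}
Every pairwise comparison rule is steerable on $\Z$. If $\Omega$ has a floor, then every standard well-behaved rule is steerable on $\Omega$, and so is the replicator rule $\tau_{ij}=x_j\min\{[p_j-p_i]_+,1\}$.
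\end{lemma}

\begin{proof}
Given $e$, choose $j$ with $e_j$ maximal. Let $p_j=\theta$ and $p_i=0$ for $i\ne j$. Under a pairwise comparison rule all switches go to $j$, so
\[
e^\top V=\sum_{i\ne j}x_i\tau_{ij}(x,p)(e_j-e_i)\ge g(x,e)\min_{i\ne j}\tau_{ij}(x,p).
\]
By compactness, the last factor has a positive minimum over $j$ and $x\in\X$.

For the second claim, both sides of \eqref{eq:steer} are positively homogeneous in $e$ and unchanged when a multiple of $\mathbf 1$ is added to $e$. So let $e\in\mathbb T$ and $|e|=1$, which gives $g(x,e)\le2$. For the rules in question, $e^\top V(x,\theta e)>0$ whenever all entries of $x$ are positive. By compactness this quantity has a positive lower bound over such $e$ and over all $x$ above the floor.
\end{proof}

As a benchmark, imagine that the agents revise at rate $\lambda>0$ and that the policy maker dictates their new strategies. This gives the control system
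\begin{equation}\tag{$\Sigma_\lambda$}
\dot y=f(y;x),\qquad \dot x=\lambda(u-x),\qquad u(t)\in\X,
\end{equation}
with measurable input $u$. We end this section by showing that a steerable population can be made to follow a trajectory of $\Sigma_\lambda$ when $\lambda$ is small.

\emph{Tracking law.} The data are an integer $\ell\ge1$, a trajectory $\hat z=(\hat y,\hat x)$ of $\Sigma_{1/\ell}$ on $[0,T]$, and positive numbers $\eps,d,F$. Put $C:=4\ell(F+\ell+1)+9\ell^2+8\ell+8$. Choose $\Delta>0$ such that $T/\Delta$ is an integer and
\begin{equation}\label{eq:Delta}
\sqrt{CT\Delta}+3\ell\Delta<d,
\end{equation}
and let $\beta:=2\ell(F+\ell+1)\Delta$. List the points of the grid $(\Delta/\sqrt n)\mathbb Z^n$ of norm at most $\eps$ as $p^1,\dots,p^N$, in order of nondecreasing norm. Divide $[0,T]$ into blocks of length $\Delta$, and each block into at least $N/\Delta$ slots of equal length.

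At the start $s$ of a block, set $e:=\hat x(s)-x(s)$ and $g_s:=g(x(s),e)$, and offer $p^1$ in the first slot. A slot \emph{passes} if the average of $e^\top\dot x$ over it is at least $g_s/\ell-\beta$. This test needs only the values of $x$ at the ends of the slot. Within the block, the payoff is kept after a slot that passes. After a slot that fails, it is replaced by the next one on the list, if there is one.

\begin{lemma}\label{lem:track}
Let the rule be steerable on $\Omega$ and let $0<\theta\le\eps$. Suppose that
\begin{equation}\label{eq:level}
|V|\le\ell,\qquad |V(z,p)-V(z',p')|\le\ell\,(|z-z'|+|p-p'|),\qquad \mu(\theta)\ge1/\ell .
\end{equation}
Apply the tracking law from $x(0)=\hat x(0)$. If $z(t)\in\Omega$ and $|f(z(t))|\le F$ on $[0,t_1]\subset[0,T]$, then $|p(t)|\le\theta$ and $|x(t)-\hat x(t)|<d$ on $[0,t_1]$.
\end{lemma}

\begin{proof}
Consider a block starting at $s$, and times in it up to $t_1$. We have $|e|\le2$, $0\le g_s\le2$, $|\dot{\hat x}|\le2$ and $|z(t)-z(s)|\le(F+\ell)\Delta$. By \eqref{eq:steer}, some $p$ with $|p|\le\theta$ satisfies $e^\top V(z(s),p)\ge g_s/\ell$. Rounding its entries toward zero gives a grid point $p^j$ with $|p^j|\le\theta$ and $|p^j-p|\le\Delta$. Hence $e^\top V(z(t),p^j)\ge g_s/\ell-\beta$ at all these times, and no slot that uses $p^j$ fails. The list is therefore never advanced beyond $p^j$. It follows that $|p(t)|\le\theta$ and that fewer than $N$ slots fail.

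Suppose the block ends by time $t_1$. Its failing slots have total length at most $\Delta^2$, and on them $e^\top\dot x\ge-2\ell\ge g_s/\ell-4\ell$. Thus
\[
e^\top\big(x(s+\Delta)-x(s)\big)\ge(g_s/\ell-\beta)\Delta-4\ell\Delta^2 .
\]
The planned trajectory satisfies
\[
e^\top\dot{\hat x}(t)=\tfrac1\ell\Big(e^\top(u(t)-x(s))-|e|^2+e^\top(\hat x(s)-\hat x(t))\Big)\le g_s/\ell+4\Delta .
\]
Since $|\dot{\hat x}-\dot x|\le3\ell$, the error $e'$ at the end of the block obeys
\[
|e'|^2\le|e|^2+2(\beta\Delta+4\ell\Delta^2+4\Delta^2)+9\ell^2\Delta^2=|e|^2+C\Delta^2 .
\]
So $|e|^2\le CT\Delta$ at the start of each block up to $t_1$. Within a block the error grows by at most $3\ell\Delta$, and \eqref{eq:Delta} completes the proof.
\end{proof}

\section{Main Result}

\subsection{An exact condition for stabilization}

Fix a relatively open constraint set $\Omega\subset\Z$ and a target $z^*\in\Omega$ with $f(z^*)=0$. The choice $\Omega=\Z$ gives the global problem. Write $\rho(z):=|z-z^*|$.

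\begin{definition}\label{def:ac}
For a control system with state $z$, let $D(z)$ be the infimum of $\sup_{t\ge0}\rho(z(t))$ over the trajectories that start at $z$, remain in $\Omega$ for all $t\ge0$, and converge to $z^*$. The system is \emph{asymptotically controllable on $\Omega$} if $D$ is finite on $\Omega$ and $D(z)\to0$ as $z\to z^*$. The ES is \emph{slowly controllable on $\Omega$} if $\Sigma_\lambda$ is asymptotically controllable on $\Omega$ for every $\lambda>0$.
\end{definition}

No uniformity in $\lambda$ is required.

\begin{theorem}\label{thm:main}
For each $\eps>0$, the following are equivalent.

(a) The ES is slowly controllable on $\Omega$.

(b) There is a payoff mechanism with $|p(t)|\le\eps$ that has the following properties for every rule steerable on $\Omega$. From every $z(0)\in\Omega$, the solution exists for all $t\ge0$, remains in $\Omega$, and satisfies $(z,p)(t)\to(z^*,0)$. Moreover, $\sup_t\rho(z(t))\to0$ as $z(0)\to z^*$.

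(c) For every $a>0$, the system \eqref{eq:ES}--\eqref{eq:EDM} with the Smith rule $\tau^a$ and unrestricted measurable input $p$ is asymptotically controllable on $\Omega$.

The equivalence remains true if the rules in (b) are taken to be all pairwise comparison rules or, when $\Omega$ has a floor, all standard well-behaved rules.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rules}, each of the three classes of rules contains the Smith rules and consists of steerable rules. Hence every version of (b) implies (c), and it suffices to prove (c)$\Rightarrow$(a) and (a)$\Rightarrow$(b) for steerable rules.

\emph{(c)$\Rightarrow$(a).} Given $\lambda$, let $a=\lambda/n$. Under $\tau^a$ we have $V_i\ge-\lambda x_i$ and $\mathbf 1^\top V=0$, so $u:=x+V/\lambda\in\X$. Every trajectory in (c) is therefore a trajectory of $\Sigma_\lambda$.

\emph{(a)$\Rightarrow$(b).} Let $D_\ell$ be the function of Definition~\ref{def:ac} for $\Sigma_{1/\ell}$, and note that $D_\ell\ge\rho$. Choose positive numbers $b_1>b_2>\cdots$ tending to zero such that $D_\ell(z)\le1/\ell$ whenever $z\in\Omega$ and $\rho(z)\le b_\ell$. For $z\ne z^*$, let $\iota(z)$ be the largest $\ell$ with $\rho(z)\le b_\ell$, or $0$ if there is none.

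The mechanism runs in stages, each with its own clock. If a stage would start at $z^*$, it offers $p=0$ forever, and the state stays at $z^*$. A stage that starts at $\zeta\in\Omega\setminus\{z^*\}$ proceeds as follows.
\begin{enumerate}
\item Set the level $\ell:=\max\{\iota(\zeta),\,1+\text{number of stages aborted so far}\}$.
\item Choose $T\ge1$ and a trajectory $\hat z:[0,T]\to\Omega$ of $\Sigma_{1/\ell}$ with
\[
\hat z(0)=\zeta,\qquad \max_t\rho(\hat z(t))\le2D_\ell(\zeta),\qquad \rho(\hat z(T))\le\rho(\zeta)/4 .
\]
This is possible by (a), since $0<D_\ell(\zeta)<\infty$.
\item Choose $d,F>0$ with the following property. For $t_1\le T$, every continuous $x:[0,t_1]\to\X$ with $|x-\hat x|\le d$ yields a solution of \eqref{eq:ES} from $\hat y(0)$ on all of $[0,t_1]$, and
\begin{equation}\label{eq:tube}
z(t)\in\Omega,\qquad |z(t)-\hat z(t)|\le\rho(\zeta)/4,\qquad |f(z(t))|\le F .
\end{equation}
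This is possible by Gronwall's inequality and the invariance of $\Y$, because $\hat z([0,T])$ is a compact subset of the relatively open set $\Omega$.
\item Apply the tracking law with these data. \emph{Abort} the stage as soon as $|x-\hat x|=d$. Otherwise \emph{complete} it at time $T$.
\end{enumerate}
None of these choices depends on the rule. A stage has finitely many payoff switches, and step 3 shows that the solution exists and satisfies \eqref{eq:tube} until the stage ends. In particular, the next stage starts in $\Omega$, even after an abort. A completed stage lasts at least one time unit and ends with $\rho\le\rho(\zeta)/2$. Throughout any stage with $\ell=\iota(\zeta)$,
\begin{equation}\label{eq:exc}
\rho(z(t))\le2D_\ell(\zeta)+\rho(\zeta)/4\le3/\ell .
\end{equation}

Now fix a steerable rule. For $0<\theta\le\eps$, choose an integer $\ell_\theta$ such that \eqref{eq:level} holds for all $\ell\ge\ell_\theta$. This integer does not depend on the planned trajectory or on $T,d,F$. By Lemma~\ref{lem:track}, a stage of level at least $\ell_\theta$ is not aborted and uses only payoffs with $|p|\le\theta$.

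Hence fewer than $\ell_\eps$ stages are aborted, and the solution exists in $\Omega$ for all $t\ge0$. If a stage would start at $z^*$, convergence is immediate. Otherwise, after the last abort, the starting states converge to $z^*$ geometrically. Then $\iota(\zeta)\to\infty$, and eventually $\ell=\iota(\zeta)$. By \eqref{eq:exc}, $z(t)\to z^*$. Since the level eventually exceeds each $\ell_\theta$, also $p(t)\to0$.

Finally, let $\rho(z(0))\le b_j$ with $j\ge\ell_\eps$. By induction, no stage is aborted and every stage has $\ell=\iota(\zeta)\ge j$. Then \eqref{eq:exc} gives $\rho(z(t))\le3/j$ for all $t$, which proves stability.
\end{proof}

The instantaneous cost $x^\top r$ of this mechanism is always within $\eps$ of the intrinsic cost $c^\top x$. The convergence speed and the stability estimate depend on the rule.

\begin{remark}\label{rem:floor}
The floor cannot be dropped from the last assertion of Theorem~\ref{thm:main}. Let $n=2$, $\Y=\R$, $z^*=(0,(1,0))$ and $\dot y=-y/(1+y^2)+x_2y$. In $\Sigma_\lambda$, the input $u\equiv(1,0)$ gives $x_2(t)=x_2(0)\exp(-\lambda t)$. Hence $|y(t)|\le|y(0)|\exp(1/\lambda)$ and $y(t)\to0$, so the ES is slowly controllable on $\Z$. The rule $\tau_{ij}=x_i\min\{[p_j-p_i]_+,1\}$ is well-behaved, but it has $\dot x_2\ge-x_2^2$ for all payoffs. From $x_2(0)=1$ we get $x_2\ge1/(1+t)$, so $\frac{d}{dt}y^2\ge-2+2y^2/(1+t)$. If $y(0)^2\ge2$, comparison gives $y(t)^2\ge2(1+t)$.
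\end{remark}

The next corollary gives a checkable criterion. It asks for global attraction at just one population state, which need not be the target.

\begin{corollary}\label{cor:branch}
Let $\Y$ be open and $f$ continuously differentiable, and suppose that solutions of \eqref{eq:ES} exist for all $t\ge0$ for every continuous $x(\cdot)$. Let $\Omega=\Y\times\X_0$, with $\X_0\subset\X$ convex and relatively open. Let $\bar z=(\bar y,\bar x):[0,1]\to\Omega$ be a continuous curve of zeros of $f$, with $\bar z(1)=z^*$ and all entries of $\bar x(s)$ positive. Assume that all frozen solutions with $x=\bar x(0)$ converge to $\bar y(0)$, and that the pair $(\partial f/\partial y,\ \partial f/\partial x|_{\mathbb T})$ is stabilizable at every $\bar z(s)$. Then the ES is slowly controllable on $\Omega$.
\end{corollary}

\begin{proof}
Fix $\lambda>0$ and $s_0\in[0,1]$. Near $\bar z(s_0)$, every sufficiently small $v\in\mathbb T$ equals $\lambda(u-x)$ for some $u\in\X$. By the Hautus test, the linearization of $\dot y=f(y;x)$, $\dot x=v$ at $\bar z(s_0)$ is stabilizable. Choose a gain $M$ with Hurwitz closed-loop matrix $A_M$. Under $v=Mw$, where $w:=z-\bar z(s)$, we have $\dot w=A_Mw+o(1)|w|$ as $(z,s)\to(\bar z(s_0),s_0)$.

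A quadratic Lyapunov function for $A_M$ therefore yields a relatively open neighborhood $\mathcal N$ of $\bar z(s_0)$, and a relatively open interval $J\ni s_0$ with $\bar z(J)\subset\mathcal N$, having the following property. For each $s\in J$, every state in $\mathcal N$ is driven to $\bar z(s)$ by a trajectory of $\Sigma_\lambda$ in $\Omega$, with $|w(t)|$ at most a constant times $|w(0)|$. For $s=s_0=1$, this shows that $D(z)\to0$ as $z\to z^*$.

Now fix $z(0)\in\Omega$. Call $s$ attainable if some trajectory of $\Sigma_\lambda$ in $\Omega$ from $z(0)$ converges to $\bar z(s)$. If one point of $J$ is attainable, its trajectory enters $\mathcal N$, so all points of $J$ are attainable. The attainable set is thus open and closed in $[0,1]$.

It also contains $0$. For small $\alpha>0$, the input $u=\bar x(0)+\alpha(\bar x(0)-x(0))$ lies in $\X$ and moves $x$ along a segment in $\X_0$ to $\bar x(0)$ in finite time. We then hold $u=\bar x(0)$. Hence $1$ is attainable, and $D$ is finite.
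\end{proof}

\subsection{An explicit mechanism under Lyapunov conditions}

In this subsection and in \S\ref{sec:bounds}, we assume that there is a function $\U$, continuously differentiable near $\Z$ and nonnegative on $\Z$, with these properties:

(i) $\frac{\partial\U}{\partial y}(y;x)f(y;x)\le0$ on $\Z$.

(ii) The sublevel sets of $\U$ in $\Z$ are compact.

(iii) For each $x\in\X$, the largest set that is invariant under the frozen dynamics and on which $\frac{\partial\U}{\partial y}f=0$ consists of a single equilibrium $y^*(x)$.

These are conditions (i)--(iii) of \cite[Theorem~1]{CMLA}. We do not assume its condition (iv), which requires the partial gradient $\nabla_x\U$ to vanish at each $(y^*(x),x)$. The following lemma shows that a normalization supplies it. Let $\Phi_t(z)$ denote the joint state at time $t$ on the frozen solution from $z$.

\begin{lemma}\label{lem:U}
Under (i)--(iii), the map $y^*$ is continuous. The function $\Ub(y;x):=\U(y;x)-\U(y^*(x);x)$ is nonnegative, has compact sublevel sets, and is continuously differentiable on $\Z$ with
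\begin{equation}\label{eq:grad}
\nabla_x\Ub(y;x)=(\nabla_x\U)(y;x)-(\nabla_x\U)(y^*(x);x).
\end{equation}
Frozen solutions converge to $y^*(x)$, uniformly over each sublevel set of $\Ub$.
\end{lemma}

\begin{proof}
By LaSalle's principle, frozen solutions converge to $y^*(x)$. Hence $\U_0(x):=\U(y^*(x);x)=\min_{y\in\Y}\U(y;x)$, and $\U_0$ is bounded on $\X$. The graph of $y^*$ is then the zero set of $f$ within a compact sublevel set of $\U$. It is compact, so $y^*$ is continuous. Minimality gives
\[
\U(y^*(x');x')-\U(y^*(x');x)\le\U_0(x')-\U_0(x)\le\U(y^*(x);x')-\U(y^*(x);x).
\]
Both outer expressions equal $(\nabla_x\U)(y^*(x);x)^\top(x'-x)+o(|x'-x|)$. The claims about $\Ub$ follow.

Let $S$ be a sublevel set of $\Ub$. The compact sets $\Phi_t(S)$ decrease with $t$, and each point of their intersection lies on a frozen solution that stays in $S$ for all $t\in\R$. Since $\U$ is monotone along this solution, it is constant on the $\alpha$-limit set, which is $\{y^*(x)\}$ by (iii). Thus $\U$ equals its minimum along the whole solution, and (iii) shows that the solution is the equilibrium. The intersection therefore lies in the graph of $y^*$. By compactness, $\Phi_t(S)$ eventually lies in any given neighborhood of that graph.
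\end{proof}

\begin{theorem}\label{thm:explicit}
Assume (i)--(iii). Let $p^*\in\R^n$, $x^*\in\mathscr M(p^*)$ and $k,\eta>0$. Let $\xi:[0,1]\to\X$ be continuously differentiable with $\xi(1)=x^*$. For $q\in[0,1]$, define
\[
\kappa(q):=\frac{\eta}{\eta+2g(\xi(q),p^*)},\qquad
W(y,x,q):=k\,\Ub(y;x)+\tfrac12|x-\xi(q)|^2+\kappa(q)\,g(x,p^*),
\]
and use \eqref{eq:GH} with
\begin{equation}\label{eq:mech}
G=(1-q)[\eta-W]_+,\qquad H=c+\kappa(q)p^*+\xi(q)-x-k\nabla_x\Ub(y;x).
\end{equation}
For every well-behaved rule, standard or not, $w^*:=(y^*(x^*),x^*,1)$ is globally asymptotically stable on $\Z\times[0,1]$, and $p(t)\to p^*$.
\end{theorem}

\begin{proof}
The closed-loop vector field is continuous. We do not need uniqueness, since the argument applies to every solution. Note that $p=-\nabla_xW$, that $\dot q\ge0$, and that $q$ stays in $[0,1]$. The derivative $\partial W/\partial q$ does not depend on $y$, so we can fix $C_0>\max|\partial W/\partial q|$. The function $\cL:=W+C_0(1-q)$ is nonnegative, vanishes at $w^*$, and has compact sublevel sets. Along solutions,
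\begin{equation}\label{eq:Ldot}
\dot\cL=k\frac{\partial\U}{\partial y}f-p^\top V(z,p)-\Big(C_0-\frac{\partial W}{\partial q}\Big)\dot q .
\end{equation}
Each of the three terms is nonpositive. Solutions thus exist for all $t\ge0$ and stay in compact sets.

We claim that a solution defined on $\R$ with $\cL$ constant is identically $w^*$. By \eqref{eq:Ldot} and PC, $x$ and $q$ are constant. By (iii), $y\equiv y^*(x)$. Then \eqref{eq:grad} gives $p=-\nabla\psi(x)$ for the convex function $\psi(v):=\frac12|v-\xi(q)|^2+\kappa(q)g(v,p^*)$. By NS, $x\in\mathscr M(-\nabla\psi(x))$, which says that $x$ minimizes $\psi$ over $\X$. Consequently,
\[
W=\psi(x)\le\psi(\xi(q))=\kappa(q)\,g(\xi(q),p^*)<\eta/2 .
\]
Since $\dot q=0$, this forces $q=1$. The same inequality then gives $\psi(x)\le0$, so $x=x^*$. The claim follows.

The function $\cL$ is constant on the $\omega$-limit set of any solution. By the Arzel\`a--Ascoli theorem, each point of that set lies on a solution that stays in the set for all $t\in\R$. The claim shows that every solution converges to $w^*$, and continuity gives $p(t)\to p^*$.

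Suppose $w^*$ is not stable. Then there are solutions $w_j$ and times $t_j$ with $w_j(0)\to w^*$ and $|w_j(t_j)-w^*|$ bounded away from zero. Note that $\sup_t\cL(w_j(t))\to0$. If $(t_j)$ is unbounded, a subsequence of $w_j(t_j+\cdot)$ converges to a solution on $\R$ with $\cL\equiv0$ that differs from $w^*$. This contradicts the claim. If $(t_j)$ is bounded, a subsequence of $w_j$ converges to a solution with $\cL\equiv0$ that starts at $w^*$ and leaves it. But $\cL=0$ forces $q=1$ and $x=x^*$, and then $y\equiv y^*(x^*)$ by uniqueness for \eqref{eq:ES}. This is again a contradiction.
\end{proof}

For $\xi\equiv x^*$ the payoff in \eqref{eq:mech} is memoryless. The path $\xi$ and the governor state $q$ serve to shape the transient, as we show next.

\section{Bounds}\label{sec:bounds}

Fix an initial state $z_0=(y_0,x_0)\in\Z$, a target $x^*\in\mathscr M(p^*)$, and a continuous function $h:\Z\to\R$, such as the infected fraction of the population. Put $\bar h(x):=h(y^*(x),x)$ and
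\[
h_1:=\sup_{t\ge0}h(\Phi_t(z_0)),\qquad h_2:=\inf_\xi\max_{s\in[0,1]}\bar h(\xi(s)),\qquad h^*:=\max\{h_1,h_2\},
\]
where $\xi$ ranges over continuous paths in $\X$ from $x_0$ to $x^*$. Thus $h_1$ is the peak that occurs if nobody revises, and $h_2$ is the lowest peak along a route of equilibria to the target.

\begin{theorem}\label{thm:peak}
Assume (i)--(iii), let $z(0)=z_0$, and let $\eps>0$.

(a) There are $\xi,k,\eta$ such that \eqref{eq:mech}, started at $q(0)=0$, gives $h(z(t))\le h^*+\eps$ for all $t\ge0$ and all well-behaved rules. If $p^*=0$, they can be chosen so that also $|p(t)|\le\eps$ for all $t\ge0$.

(b) There is $a>0$ such that, under the Smith rule $\tau^a$, every measurable payoff signal that achieves $x(t)\to x^*$ gives $\sup_t h(z(t))\ge h^*-\eps$.
\end{theorem}

Hence $h^*$ is the infimum, over mechanisms that achieve convergence, of the worst peak over well-behaved rules. The value stays the same if the rules must also be $\delta$-passive, or if the rule is revealed before the mechanism is chosen.

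The proof uses the following estimate. Let $S:=\{z\in\Z\mid\Ub(z)\le\Ub(z_0)+1\}$. This compact set contains the graph of $y^*$ and is forward invariant under $\Phi_t$.

\begin{lemma}\label{lem:slow}
Assume (i)--(iii). For every $\nu>0$ and every sufficiently large $T$, there is $d>0$ with the following property. Let $x:[0,\infty)\to\X$ be continuous, with $x(0)=x_0$ and
\begin{equation}\label{eq:osc}
|x(t)-x(s)|\le d\quad\text{whenever }|t-s|\le2T .
\end{equation}
Then the solution of \eqref{eq:ES} from $y_0$ exists for all $t\ge0$. It satisfies $|z(t)-\Phi_t(z_0)|\le\nu$ for $t\le T$, and $|y(t)-y^*(x(t))|\le\nu$ for $t\ge T$.
\end{lemma}

\begin{proof}
Since $\Ub$ vanishes on the compact graph of $y^*$, we may decrease $\nu$ so that every $z\in\Z$ with $|y-y^*(x)|\le\nu$ lies in $S$. By Lemma~\ref{lem:U}, for large $T$ all frozen solutions from $S$ are within $\nu/3$ of their equilibria at all times $t\ge T$.

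Choose $d\le\nu/3$ so that two things hold. First, $|y^*(x)-y^*(x')|\le\nu/3$ when $|x-x'|\le d$. Second, if $z(t_0)\in S$ and \eqref{eq:osc} holds, then $y$ exists on $[t_0,t_0+2T]$ and stays within $\nu/3$ of the frozen solution from $z(t_0)$. Gronwall's inequality provides the latter uniformly over $S$.

If $z(t_0)\in S$, we obtain $|y(t)-y^*(x(t))|\le\nu$ on $[t_0+T,t_0+2T]$, and in particular $z(t_0+T)\in S$. Induction over $t_0=0,T,2T,\dots$ proves the second estimate. The first follows from the case $t_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:peak}]
Choose $\nu$ so that $|h(z)-h(z')|\le\eps/3$ whenever $z\in S$, $z'\in\Z$ and $|z-z'|\le\nu$, and so that $|\nabla_x\Ub|$ has a finite bound $C_1$ over such $z'$. Take $T$ and $d$ from Lemma~\ref{lem:slow}, with $T$ so large that $\max_{t\le T}h(\Phi_t(z_0))\ge h_1-\eps/3$. Decrease $d$ so that $|\bar h(x)-\bar h(x')|\le\eps/3$ when $|x-x'|\le d$. Then \eqref{eq:osc} implies
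\begin{equation}\label{eq:hclose}
|h(z(t))-h(\Phi_t(z_0))|\le\eps/3\ \ (t\le T),\qquad |h(z(t))-\bar h(x(t))|\le\eps/3\ \ (t\ge T).
\end{equation}

(a) Choose a smooth path $\xi$ from $x_0$ to $x^*$ with $\max_s\bar h(\xi(s))\le h_2+\eps/3$. One exists because the Bernstein polynomials of a continuous path stay in $\X$, keep its endpoints, and converge to it uniformly. Choose $\eta$ and then $k$ so small that
\[
2\sqrt{2\eta}+2T\eta\max_s|\xi'(s)|\le d,\qquad k\,\Ub(z_0)\le\eta/2,\qquad \sqrt{2\eta}+kC_1\le\eps .
\]
Initially $W=k\,\Ub(z_0)+\kappa(0)g(x_0,p^*)\le\eta$. Whenever $W>\eta$ we have $\dot q=0$, so $\dot W=\dot\cL\le0$. Hence $W\le\eta$ at all times, for every well-behaved rule. This gives $|x-\xi(q)|\le\sqrt{2\eta}$. Since $0\le\dot q\le\eta$, condition \eqref{eq:osc} holds. By \eqref{eq:hclose}, $h(z(t))\le h_1+\eps/3$ for $t\le T$, and
\[
h(z(t))\le\bar h(\xi(q(t)))+2\eps/3\le h_2+\eps\qquad\text{for }t\ge T .
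\]
The state stays within $\nu$ of $S$. If $p^*=0$, it follows that $|p|\le\sqrt{2\eta}+kC_1\le\eps$.

(b) Under $\tau^a$, every trajectory is one of $\Sigma_{na}$, so $|\dot x|\le2na$. If $4naT\le d$, then \eqref{eq:osc} holds for every payoff signal. The first part of \eqref{eq:hclose} gives $\sup_th(z(t))\ge h_1-2\eps/3$.

If $x(t)\to x^*$, then $x(\cdot)$ together with its limit is a reparametrized path from $x_0$ to $x^*$, so $\sup_t\bar h(x(t))\ge h_2$. Since $|x(t)-x(T)|\le d$ for $t\le T$, we get $\sup_{t\ge T}\bar h(x(t))\ge h_2-\eps/3$. The second part of \eqref{eq:hclose} now gives $\sup_th(z(t))\ge h_2-2\eps/3$.
\end{proof}

The design in (a) approaches $h^*$ by moving slowly. We make no claim about its settling time.

\section{Examples}

The first two examples apply Theorem~\ref{thm:main} to systems that need not satisfy (i)--(iii). The third applies Theorem~\ref{thm:peak} to the design problem of \cite{CMLA}.

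\subsection{Linear exogenous systems}

Let $\dot y=Ay+E(x-x^*)$ on $\Y=\R^m$, where $E:\mathbb T\to\R^m$ is linear and $x^*$ has positive entries. Take $z^*=(0,x^*)$ and $\Omega=\R^m\times\X_0$, with $\X_0\ni x^*$ convex and relatively open. We use a classical fact \cite{Son}. With inputs confined to a bounded neighborhood of zero, every state of a linear system can be driven asymptotically to zero if and only if the system is stabilizable and has no eigenvalue with positive real part.

It follows that the ES is slowly controllable on $\Omega$ exactly when $(A,E)$ is stabilizable and $A$ has no eigenvalue with positive real part. For necessity, view $x-x^*$ as a bounded input. For sufficiency, note that $\Sigma_\lambda$ is linear, is stabilizable by the Hautus test, and has only the additional eigenvalue $-\lambda$. Confining $u$ to a small ball about $x^*$ in $\X_0$ keeps $x$ in $\X_0$, and a linear feedback shows that $D(z)\to0$ as $z\to z^*$. Controllable undamped oscillators and chains of integrators are thus covered.

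\subsection{Rosenzweig--MacArthur predator-prey model}

Let $n=2$ and $\Y=(0,\infty)^2$, and let $x_1$ be the fraction of landowners who enrich a habitat. Prey $y_1$ and predators $y_2$ obey
\[
\dot y_1=y_1\Big(1-\frac{y_1}{K}-\frac{y_2}{1+y_1}\Big),\qquad
\dot y_2=y_2\Big(\frac{y_1}{1+y_1}-\frac12\Big),\qquad K=1+4x_1 .
\]
Solutions stay positive and exist for all $t\ge0$, since $\dot y_i\le y_i$. For $K>1$, the coexistence equilibrium is $(1,\,2-2/K)$, and there
\[
A:=\frac{\partial f}{\partial y}=\begin{bmatrix}\frac{K-3}{2K}&-\frac12\\[2pt] \frac{K-1}{2K}&0\end{bmatrix},\qquad
\frac{\partial f}{\partial K}=\begin{bmatrix}K^{-2}\\0\end{bmatrix}.
\]
This pair is controllable. Take the target $x_1^*=3/4$, so that $K=4$. The trace of $A$ is then positive and the frozen equilibrium is unstable, which is the paradox of enrichment \cite{Ros}. By Lemma~\ref{lem:U}, conditions (i)--(iii) cannot hold.

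At $x_1=1/4$ we have $K=2$. The proper function $\frac12(y_1-\ln y_1)+y_2-\ln y_2$, of the type used in \cite{Hsu}, then has derivative $-y_1(y_1-1)^2/(4+4y_1)$. By LaSalle's principle, all frozen solutions converge to $(1,1)$. Corollary~\ref{cor:branch} therefore applies to the equilibria with $1/4\le x_1\le3/4$, taking $\X_0=\{x\in\X\mid 0.1<x_1<0.9\}$.

If $x(0)\notin\X_0$, first offer $p=\frac\eps2(x^*-x)$. Under a standard well-behaved rule, $|x-x^*|$ then decreases toward zero, so $x$ enters $\X_0$ in finite time. Switch to the mechanism of Theorem~\ref{thm:main} once $|x_1-3/4|\le0.1$. The resulting single mechanism globally stabilizes the target for all standard well-behaved rules, with $|p|\le\eps$.

No mechanism \eqref{eq:GH} with continuously differentiable $G$ and $H$ has an equilibrium over this target that is stable for all these rules. Indeed, take $\tau_{ij}=\min\{[p_j-p_i]_+^2,1\}$. At such an equilibrium all payoffs are equal by NS, so the derivative of $V$ vanishes. The closed-loop Jacobian is then block triangular, with the unstable matrix $A$ as a diagonal block.

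\subsection{The minimax epidemic peak}

The design example of \cite[\S VI-C]{CMLA} is the SIRS model
\[
\dot I=\big(B(x)(1-I-R)+0.005I-0.1052\big)I,\qquad \dot R=0.1I-0.0112R+0.005RI
\]
on $\Y=\{I>0,\ R\ge0,\ I+R\le1\}$, with
\[
B(x)=x^\top\begin{bmatrix}0.13&0.18&0.2\\0.16&0.22&0.23\\0.17&0.28&0.5\end{bmatrix}x .
\]
The data are $y_0=(0.019,0.172)$, $x_0=(1,0,0)$, $x^*=(1,10,1)/12$ and $p^*=0$. Write $(I^*,R^*)=y^*(x)$. As shown in \cite{CMLA}, conditions (i)--(iii) hold with
\[
\U=I-I^*+I^*\ln\frac{I^*}{I}+\frac{B(x)\,(R-R^*)^2}{2(0.1+0.005R^*)} .
\]
The equilibrium satisfies $R^*=0.1I^*/(0.0112-0.005I^*)$ and $B=(0.1052-0.005I^*)/(1-I^*-R^*)$, so $I^*$ increases with $B$. At $x_0$, $x^*$ and $(0,0,1)$, the values of $B$ are $0.13$, $0.21875$ and $0.5$. The corresponding values of $I^*$ are approximately $1.914\%$, $5.13\%$ and $7.71\%$.

Let $h=I$. We have $\U(z_0)<10^{-6}$, whereas $\U(\,\cdot\,;x_0)>10^{-5}$ when $I\ge0.02$. Hence $h_1\le2\%$. On the segment $(1-s)x_0+sx^*$,
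\[
B=0.13(1-s)^2+\tfrac{4.03}{24}\cdot2s(1-s)+0.21875s^2\le B(x^*).
\]
Thus $h^*=h_2=I^*(x^*)\approx5.13\%$. By Theorem~\ref{thm:peak}, the overshoot above the final endemic level can be made arbitrarily small, for all well-behaved rules at once.

The bound in \cite{CMLA} maximizes $I$ over the sublevel set of $k_1\U+\frac{k_2}{2}|x-x^*|^2$ determined by $z_0$. The points $(0,0,1)$ and $x_0$ are equally far from $x^*$, so this set always contains the equilibrium over $(0,0,1)$. That bound therefore exceeds $7.7\%$ for all $k_1,k_2>0$.

\section{Conclusion}

For an unknown steerable rule, the only obstruction to stabilization by incentives is that the population may move slowly (Theorem~\ref{thm:main}). Under the Lyapunov conditions (i)--(iii), an explicit mechanism stabilizes the target for all well-behaved rules (Theorem~\ref{thm:explicit}) and can be tuned to approach the minimax peak (Theorem~\ref{thm:peak}).

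Two questions remain open. The mechanism of Theorem~\ref{thm:main} needs planned trajectories, exact measurements and fast switching, and we have not studied its behavior under measurement noise. Also, without a floor, slow controllability is necessary but not sufficient for the class of all well-behaved rules (Remark~\ref{rem:floor}), and we do not know the exact condition in that case.

\end{document}
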